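# Sharp DoS Thresholds for Exact Finite-Time Consensus of First-Order Networked Microgrids With Acknowledged Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary control of networked microgrids uses measurement, communication and actuation channels, all of which are open to denial-of-service (DoS) attacks. For disturbance-free first-order dynamics and actuators that hold their last command, Ge, Chen and Teng proved finite-time consensus up to an error that grows with the network size, the largest degree, and the measurement and actuation outage bounds. For the same plant and attack model, this paper gives controllers whose error depends on the actuation channels alone. With ternary commands and no acknowledgements, the error is at most the largest actuation outage bound. With acknowledged actuation it can be zero. Let $1/\tau^d$ and $1/\tau^f$ bound the duty cycle and frequency of the actuation attacks, and let $\Delta$ be the least time between actuation attempts. Exact finite-time consensus is achieved with ternary commands if $1/\tau^d+\Delta/\tau^f<1/2$, and with commands in $[-1,1]$ if $1/\tau^d+2\Delta/\tau^f<1$. For large burst allowances, neither threshold can be raised by any deterministic controller that detects attacks only through lost packets. For ternary regulation to a reference, matching bounds give the least achievable error as $\Delta\to0$.

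## I. Introduction

Networked microgrids (MGs) synchronise their frequencies and share active power through a hierarchy. The central controller of each MG (MGCC) reads remote sensors, talks to neighbouring MGCCs and commands remote actuators. A DoS attacker may interrupt any of these data flows. The last is special, because an actuator that misses a packet continues to execute an outdated command.

Earlier work falls into two groups. The first concerns the links between agents. De Persis and Frasca [2] introduced self-triggered ternary coordination, and showed that it tolerates delays at a proportional loss of accuracy. Senejohnny, Tesi and De Persis [4] made it resilient to link jamming under the frequency and duration model of [3]. Randomised transmissions [5], misbehaving nodes [6] and unknown attack parameters [7] have since been treated. Exact fixed-time tracking under link attacks is obtained in [8], where each agent updates its own input continuously.

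The second group allows attacks on actuation. For a single plant, there are sufficient stability conditions based on actuator buffers [9], event-triggered finite-time feedback [10] and deadbeat control [11]. The closest work is that of Ge, Chen and Teng [1], who allow independent attacks on all three layers of a network. Their main theorem guarantees finite-time consensus with an error bound larger than
$$2(n-1)d_{\max}\big(\Phi^{\max}_{\mathcal I}+2\Phi^{\max}_{\mathcal I0}\big). \tag{1}$$
Here $n$ is the number of MGs, $d_{\max}$ is the largest degree, and $\Phi^{\max}_{\mathcal I}$ and $\Phi^{\max}_{\mathcal I0}$ bound the measurement and actuation outages. Their edge-wise and self-adaptive refinements also keep a positive tolerance on every edge. We know of no earlier result that says how much of this error is unavoidable.

This paper addresses that question for the disturbance-free integrator model of [1]. The contributions are as follows.

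1. With commands in $\{-1,0,1\}$ and no acknowledgements, the bound (1) is replaced by $\Phi^{\max}_{\mathcal I0}$. The graph may be directed, provided it is strongly connected. No relation between the attack intensities on different layers is needed.
2. With acknowledged actuation, consensus is exact in finite time below an explicit threshold on the actuation attacks. There is one threshold for ternary commands and another for commands in $[-1,1]$. All convergence times are linear in the initial disagreement, with the best coefficient possible for inputs bounded by one.
3. Both thresholds are sharp for deterministic controllers that detect attacks only through lost packets, when the burst allowances are large. For such controllers we also prove lower bounds on the error. For ternary regulation to a reference they match the upper bound as the minimum time between attempts tends to zero.

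Section II formulates the problem. Section III presents the controllers, their analysis and the lower bounds. Section IV evaluates the bounds numerically, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Problem Statement

As in [1], MG $i\in\mathcal I=\{1,\dots,n\}$, $n\ge2$, has a scalar state $x_i$, which is its equivalent frequency or its droop-weighted active power. It obeys
$$\dot x_i=u_i. \tag{2}$$
The input $u_i(t)$ is the last command delivered to the actuator at or before time $t$, and is zero before the first delivery. A command is a single number, and the actuator has no timer or buffer. A node is *moving* if $u_i\ne0$ and *at rest* otherwise. The communication graph $\mathcal G$ is strongly connected, with diameter $D$.

We index the measurement channel of MG $i$ by $\mu=i$, the link from $j$ to $i$ by $\mu=ij$, and the actuation channel by $\mu=i0$. Measurement and link channels attempt transmission with period $\Delta_\mu>0$, starting in $[0,\Delta_\mu]$. Actuation attempts are timed by the MGCC and must be at least $\Delta_{i0}>0$ apart, which excludes Zeno behaviour. An attempt fails if its channel is under attack. Otherwise it is delivered instantly and exactly.

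Actuation is *acknowledged* if the MGCC learns the outcome of each actuation attempt. The self-adaptive scheme of [1, Sec. III-D] also uses this information.

**Definition 1.** A controller achieves *$\delta$-consensus* if, for every initial state and every admissible attack, $x(t)$ is constant after a finite time and its final value satisfies $|x_i-x_j|\le\delta$ for all $i,j$. Given a reference $r$ known to at least one MGCC, it achieves *$\delta$-regulation* if the final value satisfies $|x_i-r|\le\delta/2$ for all $i$ instead. Either property is *exact* if $\delta=0$.

Thus $\delta$-regulation implies $\delta$-consensus. Regulation corresponds to restoring the nominal frequency.

### B. Preliminary of Distributed Ternary Control

The controller of [1] sets $u_i=\sum_j u_{ij}$. Each $u_{ij}$ is the sign of the last known value of $x_j-x_i$, or zero if that value is smaller in magnitude than a tolerance $\varepsilon$ or the link is jammed. Theorem 1 of [1] requires $\varepsilon>2d_{\max}(\Phi^{\max}_{\mathcal I}+2\Phi^{\max}_{\mathcal I0})$, so that outdated signs remain correct. Adding the tolerances along a path gives the error $(n-1)\varepsilon$, and hence (1).

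We call a controller *ternary* if its node commands lie in $\{-1,0,1\}$, as in [2]. These commands are a subset of those available in [1].

## III. Resilient Control of MGs Against Multi-Layer DoS Attacks

### A. Denial-of-Service Attacks Modelling

The attack on channel $\mu$ is a union of disjoint intervals, each containing its left endpoint, called its *onset*. Single points are allowed. Let $\nu_\mu(s,t)$ be the number of onsets in $[s,t)$, and let $\Xi_\mu(s,t)$ be the jammed part of $[s,t)$.

**Assumption 1 (DoS frequency and duration [1], [3], [4]).** Each channel has constants $\eta_\mu,\kappa_\mu\ge0$ and $\tau^f_\mu,\tau^d_\mu\in(0,\infty)$ such that, for all $0\le s\le t$,
$$\nu_\mu(s,t)\le\eta_\mu+\frac{t-s}{\tau^f_\mu},\qquad |\Xi_\mu(s,t)|\le\kappa_\mu+\frac{t-s}{\tau^d_\mu}, \tag{3}$$
and $\phi_\mu:=1/\tau^d_\mu+\Delta_\mu/\tau^f_\mu<1$.

Attacks satisfying (3) are *admissible*, and $\eta_\mu,\kappa_\mu$ are the *burst allowances*. Suppressing the channel index, define
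$$\beta=\kappa+(\eta+1)\Delta,\qquad \Phi=\frac{\beta}{1-\phi},\qquad G=\Phi+\Delta,\qquad \psi=\frac1{\tau^d}+\frac{2\Delta}{\tau^f}.$$
In (1), $\Phi^{\max}_{\mathcal I}=\max_i\Phi_i$ and $\Phi^{\max}_{\mathcal I0}=\max_i\Phi_{i0}$.

The following counting facts are known. Part (ii) is the Persistency-of-Data-Flow property of [1], which extends [4]. Part (iii) is a form of [9, Remark 4].

**Proposition 1.** Under Assumption 1, every channel has the following properties.

(i) The number $F$ of failed attempts in $[s,t]$ satisfies $F\Delta\le\beta+\phi(t-s)$.

(ii) If attempts are made at $t,t+\Delta,\dots$, one is delivered by time $t+\Phi$.

(iii) If $\psi<1$ and the integer $N$ satisfies $N\Delta>(\kappa+2(\eta+1)\Delta)/(1-\psi)$, then two consecutive attempts among $t,t+\Delta,\dots,t+N\Delta$ are delivered.

*Proof.* The bounds (3) extend to closed intervals by taking limits. Hence at most $\eta+1+(t-s)/\tau^f$ attack intervals meet $[s,t]$. One that meets it in length $L$ contains at most $1+L/\Delta$ of its attempts. Summing gives (i).

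If the first $m$ attempts in (ii) fail, then (i) gives $m\Delta\le\beta+\phi m\Delta$, so $m\Delta\le\Phi$.

In (iii), an attack interval that meets $[t,t+N\Delta]$ in length $L$ spoils at most $2+L/\Delta$ of the $N$ consecutive pairs. If all pairs were spoiled, then $N\Delta\le\kappa+2(\eta+1)\Delta+\psi N\Delta$, contrary to the choice of $N$. ∎

In particular, a measurement or link channel delivers a packet in every interval $(t,t+G_\mu]$.

### B. DoS Resilient Consensus Control Algorithm

The controller has two parts: the MGCCs agree on a set-point, and each steers its own state to it.

**Set-point update.** We use standard minimum and maximum consensus; see, e.g., [12]. MGCC $i$ sends no command before its first measurement, which therefore equals $x_i(0)$. It stores the least and greatest initial values that it has heard of, including its own, and transmits this pair on its outgoing links. After its first measurement, its set-point $r_i$ is the midpoint of the pair.

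A value crosses a link within time $G_{ij}$. Hence, from time
$$T_c=\max_iG_i+D\max_{ij}G_{ij}$$
onwards, every $r_i$ equals $r:=\frac12(\min_jx_j(0)+\max_jx_j(0))$. This is also the consensus value of the sign flow in [13]. For regulation, the MGCCs forward the reference $r$ instead. Each starts once it has $r$ and a measurement, again by time $T_c$.

**Local laws.** Fix an MG $i$. From now on, channel constants without an index refer to its actuation channel, and $e=x_i-r_i$. The local law starts when $r_i$ becomes available. It restarts whenever $r_i$ changes, even if it has halted. A restart is postponed, if necessary, until time $\Delta$ has passed since the last attempt. Each start or restart begins with an attempt.

**Law A (ternary, no acknowledgements).** Put $H=G+G_i$. To *issue* a command at time $t$ means to attempt it at $t+j\Delta$ for $0\le j\le\lfloor\Phi/\Delta\rfloor$.

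1. Set $\sigma=1$ if the latest measurement is at most $r_i$, and $\sigma=-1$ otherwise.
2. Issue $\sigma$ at the current time $t$. Wait for the first measurement delivered after $t+G$. From then on, compute $e$ from this measurement and $\dot e=\sigma$.
3. If $\sigma e\le-\Phi/2$, wait until $\sigma e=-\Phi/2$, issue $0$ and halt. Otherwise wait until $\sigma e\ge H+\Phi/2$, replace $\sigma$ by $-\sigma$ and return to step 2.

With acknowledgements, the MGCC knows $u_i$. It therefore knows $e$ at all times after its first measurement.

**Law B (ternary, acknowledged).** Choose a width $w\in\{0,\Delta,2\Delta,\dots\}$ and put $z=|e|-w/2$. At each attempt send
$$\begin{cases}0,&z\le0,\\ \operatorname{sign}(e),&0<z<\Delta,\\ -\operatorname{sign}(e),&z\ge\Delta.\end{cases} \tag{4}$$
After a delivery in the first case, halt. After a delivery in the third case, make the next attempt after time $z$. In all other situations, make the next attempt after time $\Delta$.

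The middle case moves the state away from the target, to leave enough time for a stop command on the way back.

**Law C (scaled, acknowledged, $\psi<1$).** Take $N$ from Proposition 1(iii) and put $\theta=2^{-N}\Delta$. Attempt with period $\Delta$. Send $-\operatorname{sat}(e/G)$, where $\operatorname{sat}$ clips to $[-1,1]$, until a command is delivered at a time with $|e|\le\theta$. Afterwards send $-e/\Delta$. Halt when a zero command is delivered.

The first phase scales commands by the outage bound, as in [1, Prop. 2]. The second is ordinary deadbeat control.

### C. Control Parameter Design and Stability Analysis

For MG $i$, define
$$\overline w_i=2\Phi_{i0}-\max\Big\{\frac{\Phi_{i0}}{\phi_{i0}},\ \tau^f_{i0}\Big\}, \tag{5}$$
and let $w_i$ be the least nonnegative multiple of $\Delta_{i0}$ that is strictly larger than $\overline w_i$.

**Theorem 1.** Consider (2) on a strongly connected graph under Assumption 1. The set-point update and the local laws achieve $\delta$-consensus, or $\delta$-regulation if a reference is given, as follows.

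(a) With ternary commands and no acknowledgements, Law A gives $\delta=\Phi^{\max}_{\mathcal I0}$.

(b) With ternary commands and acknowledged actuation, Law B with widths $w_i$ gives $\delta=\max_iw_i$. In particular, $\delta=0$ if $\phi_{i0}<1/2$ for every $i$.

(c) With acknowledged actuation and $\psi_{i0}<1$ for every $i$, Law C sends only commands in $[-1,1]$ and gives $\delta=0$.

In each case, every final state is within $\delta/2$ of $r$.

*Proof.* Fix $i$, and let $t_0\le T_c+\Delta$ be the last start or restart of its local law. From then on $r_i=r$. It suffices to show that the node comes permanently to rest with $|e|\le\delta/2$.

(a) By Proposition 1(ii), a command issued at $t$ is delivered in $[t,t+\Phi]$. So the value of $e$ computed in step 2 is correct. Step 2 takes more than $G$, which ensures the required spacing of attempts, and at most $H$.

If the test in step 3 fails, step 2 is entered again with $\sigma e\le-H-\Phi/2$ for the new $\sigma$. Since $|\dot e|\le1$, the second test succeeds. The stop command is issued at $\sigma e=-\Phi/2$ and takes effect within time $\Phi$. The final value of $\sigma e$ therefore lies in $[-\Phi/2,\Phi/2]$.

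(b) The idea is that forcing an overshoot uses up attack time, while the return to the target is too quick for the attacker to recover it.

The first delivery occurs by $t_0+\Phi$. If it is in the middle case of (4), the state moves outwards. The next delivery then occurs within time $G$ and is in the third case. Hence, at some time $s_0\le T_c+2G$, the law either halts with $|e|\le w/2$ or has a delivery in the third case. In the latter event, the next attempt takes place at $t_1=s_0+z(s_0)$, exactly when $e$ reaches $[-w/2,w/2]$.

Say that round $k$ starts at such an attempt $t_k$, and let $t_k+B_k$ be the first delivery at or after $t_k$. Then $B_k$ is a multiple of $\Delta$, and $B_k\le\Phi$.

If $B_k\le w$, the delivered command is zero and the law halts with $|e|\le w/2$. Otherwise the round *fails*. At the delivery, $z=B_k-w$ is then a positive multiple of $\Delta$, so the third case of (4) applies and
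$$t_{k+1}-t_k=2B_k-w\ge2\Delta. \tag{6}$$

If $w\ge\Phi$, no round fails. Assume $w<\Phi$ and put $\ell=2\Phi-w$. Since $B_k\le\Phi$, every failed round satisfies
$$t_{k+1}-t_k\le\frac{\ell}{\Phi}B_k\le\ell. \tag{7}$$
Suppose that the first $K$ rounds fail, and let $S=t_{K+1}-t_1$. The inequality $w>\overline w_i$ says that $\phi\ell<\Phi$ or $\ell<\tau^f$.

Round $k$ contains $B_k/\Delta$ failed attempts, so Proposition 1(i) gives $\sum_{k\le K}B_k\le\beta+\phi S$. By (7), $S\le(\ell/\Phi)(\beta+\phi S)$. Thus
$$S\le\frac{\ell\beta}{\Phi-\phi\ell}\qquad\text{if }\phi\ell<\Phi. \tag{8}$$

The instants $t_1,\dots,t_K$ are separated by deliveries, so they lie in distinct attack intervals. Hence $K\le\eta+1+S/\tau^f$. By (7), $S\le K\ell$. Thus
$$S\le\frac{(\eta+1)\ell}{1-\ell/\tau^f}\qquad\text{if }\ell<\tau^f. \tag{9}$$

In either case $S$ is bounded independently of $K$, while $S\ge2K\Delta$ by (6). So some round does not fail. Finally, $\phi<1/2$ implies $\overline w_i<0$, and then $w_i=0$.

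(c) Consecutive deliveries are at most $G$ apart. A first-phase command has magnitude at most $|e|/G$, so $e$ cannot change sign before the next delivery. From the first delivery on, and for as long as a first-phase command is held,
$$\frac{d}{dt}|e|\le-\min\{1,|e|/G\}. \tag{10}$$
The first phase therefore ends in finite time. Unless the law has already halted with $e=0$, the first delivery of the second phase occurs at a time $s'$ with $|e(s')|\le\theta$.

Write $e_j=e(s'+j\Delta)$. If $k<j$ is the index of the last delivery before $j$, then $e_j=(1-(j-k))e_k$. Since $|j-k-1|\le2^{j-k}$, induction gives $|e_j|\le2^j\theta$. All commands with $j\le N$ therefore lie in $[-1,1]$.

By Proposition 1(iii), if the law has not halted earlier, attempts $j$ and $j+1$ are both delivered for some $j<N$. Then $e_{j+1}=0$, and the command delivered at that instant is zero. The same argument bounds the commands in the runs interrupted before $t_0$. ∎

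**Corollary 1 (Convergence Time).** Let $R=\max_i|x_i(0)-r|$. In each case of Theorem 1, the network is permanently at rest by time
$$T_\star\le R+2T_c+\max_iC_i,$$
where the constants $C_i$ do not depend on the graph or the initial state:

- For Law A, $C_i=9H$.
- For Law B, $C_i=5G+S^*$. Here $S^*=0$ if $w\ge\Phi$, and otherwise $S^*$ is an applicable bound from (8) or (9). If $\phi<1/2$, one may take $S^*=2\beta/(1-2\phi)$.
- For Law C, $C_i=4G+G\ln(2^NG/\Delta)+N\Delta$.

Every controller with $|u_i|\le1$ needs time at least $R-\delta/2$ for the same objective.

*Proof.* We use $|x_i(s)-r|\le R+s$ and $t_0\le T_c+\Delta$.

In Law A, the wait after a failed test is at most $H+\Phi$. The successful test therefore occurs at some $s\le t_0+3H+\Phi$. The node rests by $s+|e(s)|+\Phi/2\le R+2T_c+9H$.

In Law B, $t_1\le R+2s_0\le R+2T_c+4G$. The failed rounds take at most $S^*$, and the last round takes at most $\Phi$.

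In Law C, the first delivery after the last restart occurs at some $s\le T_c+G$. By (10), $|e|\le\theta$ from time $s+|e(s)|+G\ln(G/\theta)$ on. The instant $s'$ follows within $2G$, and the law halts within a further $N\Delta$.

For the lower bound in consensus, the initial spread is $2R$ and decreases at rate at most $2$. In regulation, some state must travel at least $R-\delta/2$. ∎

**Remark 1.** Theorem 1(a) improves (1) by a factor larger than $4(n-1)d_{\max}$. It does not need [1, Assumption 2], which relates the attack intensities on the three layers. The time bound of [1, Cor. 1] is quadratic in the initial disagreement, whereas Corollary 1 is linear. When $\phi_{i0}<1/2$, Law B uses $w=0$ and needs no attack parameter at all.

### D. Limits of Conservativeness Mitigation

We now ask how much any other controller could gain. In this subsection all actuation channels have the same constants, with $\eta\ge1$ and $\kappa>0$.

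Controllers are deterministic and causal. In particular, commands sent at time $t$ do not depend on the outcomes of actuation attempts at $t$. Controllers learn about attacks only through the outcomes of attempts. They may be centralised and may know all constants. Except in Theorem 3(c), they may also have acknowledgements and observe the whole state continuously. For consensus, no condition is placed on the agreed value.

**Theorem 2 (Sharpness of the Thresholds).** Fix $\tau^f,\tau^d,\Delta$ with $\phi<1$. For all sufficiently large $\eta$ and $\kappa$, the following hold.

(a) If $\phi\ge1/2$, no ternary controller achieves exact regulation. If $\phi>1/2$, none achieves exact consensus.

(b) If $\psi\ge1$, no controller with real commands, bounded or not, achieves exact consensus or exact regulation.

*Proof.* See Appendix B. ∎

Together with Theorem 1, this characterises when exactness is achievable for every pair of burst allowances. With commands in $[-1,1]$, the condition is $\psi<1$ for both objectives. With ternary commands, the condition for regulation is $\phi<1/2$. It is the same for consensus, except that the case $\phi=1/2$ is left open.

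To bound the error from below, put
$$\Lambda=\frac{\kappa}{1-1/\tau^d},\qquad \underline w=2\Lambda-\max\{\tau^d\Lambda,\ \tau^f\}. \tag{11}$$
These are the values of $\Phi$ and $\overline w_i$ at $\Delta=0$.

**Theorem 3 (Unavoidable Error).**

(a) No ternary controller achieves $\delta$-regulation with $\delta\le\underline w$.

(b) If $\tau^d\le2$ and $\tau^f\le\Lambda/4$, no ternary controller achieves $\delta$-consensus with $\delta\le\underline w/8$.

(c) Suppose that commands are integers, and that delivered measurements are the only information about the states and the actuation outcomes. Let all sensors sample at the multiples of a period $\Delta_m\le\Delta$. Then there are measurement-channel constants satisfying Assumption 1 for which no controller achieves $\delta$-regulation with $\delta<\Lambda$, or $\delta$-consensus with $\delta<\Lambda/2$.

*Proof.* See Appendix C. ∎

**Corollary 2 (Optimal Accuracy).** Fix $\eta\ge1$, $\kappa>0$, $\tau^f>0$ and $\tau^d>1$. As $\Delta\to0$, the infimum of the $\delta$ for which a ternary controller with acknowledged actuation achieves $\delta$-regulation is
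$$\max\{\underline w,0\}+O(\Delta).$$
Under the conditions of Theorem 3(b), the corresponding infimum for consensus lies between $\underline w/8$ and $\underline w+O(\Delta)$.

*Proof.* We have $\phi=1/\tau^d+O(\Delta)$ and $\Phi=\Lambda+O(\Delta)$, so $w_i=\max\{\underline w,0\}+O(\Delta)$. Apply Theorem 1(b) and Theorem 3(a), (b). ∎

**Remark 2.** Theorem 3(c) covers the integer commands of [1]. For regulation without acknowledgements, it shows that Theorem 1(a) is within $O(\Delta)$ of the best bound that does not depend on the measurement attacks. Acknowledgements reduce this bound from about $\Lambda$ to about $\max\{\underline w,0\}$.

## IV. Results

This section evaluates the proved bounds; it reports no simulations.

The case study of [1] is a ring of four MGs with $\Phi^{\max}_{\mathcal I}=\Phi^{\max}_{\mathcal I0}=0.0526$. There (1) equals $1.8936$. Theorem 1(a) gives $0.0526$, which is 36 times smaller.

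To show the effect of acknowledgements, keep this ring and give all measurement and actuation channels the constants $\Delta=0.001$, $\eta=1$, $\kappa=0.048$ and $\tau^f=0.02$. The guaranteed errors are as follows.

| $1/\tau^d$ | $\phi$ | Bound (1) | Law A | Law B | Law C | Lower bound for ternary regulation |
|---|---|---|---|---|---|---|
| 0.35 | 0.4 | 3.0 | 0.084 | 0 | 0 | 0 |
| 0.55 | 0.6 | 4.5 | 0.125 | 0.042 | 0 | 0.019 |
| 0.75 | 0.8 | 9.0 | 0.250 | 0.188 | 0 | 0.128 |

## V. Conclusion

For first-order networked MGs under multi-layer DoS, the finite-time consensus error can be bounded in terms of the actuation channels alone. With acknowledgements, it vanishes for $\phi<1/2$ with ternary commands and for $\psi<1$ with scaled commands. Both thresholds are sharp for the controllers of Section III-D.

Like the main theorem of [1], these results concern the nominal model. Exactness relies on exact measurements and timing, and the set-point update would have to be restarted after a load change. Open questions include ternary consensus at $\phi=1/2$, the best constant in Theorem 3(b), and the threshold for larger finite command sets.

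## Appendix: Proofs

### A. Guards and the Relay

Each attack below is built along the closed-loop run. Since the controller is deterministic, the result is a fixed DoS signal that reproduces this run.

A *guard* of the interval $[y-h,y+h]$ is an attack on one actuation channel that prevents the node from resting in that interval. It must work whenever, at its start, the node is outside the interval or was moving just before. One guard with $y=r$ defeats $2h$-regulation.

For consensus there is no fixed target, so we use a *relay* between nodes 1 and 2, with $|x_1(0)-x_2(0)|>h$. If neither node ever moves, $h$-consensus fails. Otherwise, relabel so that node 1 moves first, breaking a tie arbitrarily. Its *turn* opens at its next attempt. A turn of node $a$, with $b$ the other node, proceeds as follows.

1. It opens with a *lock*, during which all attempts of $a$ are blocked.
2. From the end of the lock, and while $b$ is at rest, node $a$ is guarded from $[x_b-h,x_b+h]$.
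3. It closes at the first time $t$, at or after the end of the lock, with $u_b(t)\ne0$. The turn of $b$ opens at the first attempt of $b$ after $t$. If there is none, $b$ moves forever.

During a lock, the locked node is moving. Between turns, the node whose turn comes next is moving. At all other times after the first move, a guard is active. So the two nodes are never both at rest within distance $h$, and $h$-consensus fails. It remains to choose locks and guards that satisfy (3).

### B. Proof of Theorem 2

**Holds.** Put $B^*=\phi\tau^f=\Delta+\tau^f/\tau^d$, so that $\Delta<B^*<\tau^f$. Each attacked channel carries a credit $c\in[0,\Delta]$, initially zero.

A *hold* starts at an attempt $t$ and blocks all attempts in $[t,t+B^*-c)$. It is realised by the closed attack interval from $t$ to the last of these attempts; let $L$ be its length. The hold ends at the first attempt $t+B$ that it does not block, and the credit becomes
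$$c'=\min\{\Delta,\ c+B-B^*\}\in[0,\Delta].$$
Holds are applied only to moving nodes. If no further attempt occurs, the node moves forever and we set $B=\infty$.

Since attempts are at least $\Delta$ apart,
$$B\ge B^*+c'-c,\qquad L\le\min\{B^*-c,\ B-\Delta\}=\frac{\tau^f}{\tau^d}+c'-c.$$
For $K$ successive holds on one channel, these inequalities telescope to
$$\sum B\ge KB^*-\Delta,\qquad \sum L\le K\frac{\tau^f}{\tau^d}+\Delta. \tag{12}$$

Suppose that the starts of the holds satisfy the frequency bound in (3) with allowance $\eta_0$. An interval of length $T$ meets at most $\eta_0+1+T/\tau^f$ attack intervals. By (12), its jammed part has measure at most $T/\tau^d+(\eta_0+1)\tau^f$. The attack is then admissible for all $\eta\ge\eta_0$ and $\kappa\ge(\eta_0+1)\tau^f$. So only the frequency bound needs checking.

**The guard of a point $y$.** Start a hold at every attempt with $x_i=y$ that is not already blocked. No command is delivered while $x_i=y$, so the node never comes to rest at $y$. In particular, it is moving when each hold starts, and it moves away from $y$ throughout that hold.

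If a hold starts at $t$, the attempt at $t+B$ has $x_i\ne y$. The next hold therefore starts no earlier than $t+B+\Delta$. With ternary commands, the node is at distance $B$ from $y$ at time $t+B$, so the next hold starts no earlier than $t+2B$.

We have $2B^*=2\phi\tau^f\ge\tau^f$ in case (a), and $B^*+\Delta=\psi\tau^f\ge\tau^f$ in case (b). In both cases, (12) shows that the starts of $m\ge1$ successive guard holds span a time of at least
$$(m-1)\tau^f-2\Delta\ge(m-3)\tau^f. \tag{13}$$
The frequency bound thus holds with $\eta_0=3$. Taking $y=r\ne x_1(0)$ proves the claims about regulation.

**Consensus.** Here $\phi>1/2$. This is assumed in (a), and in (b) it follows from $2\phi=\psi+1/\tau^d$. Choose an integer $J$ with $J(2\phi-1)\ge5$.

Run the relay with $h=0$ and the guard above. Each lock consists of $J$ holds, each after the first starting at the attempt that ends the previous one. A guard hold in progress when a turn closes is completed. It ends no later than the opening of that node's next turn, because the other node's lock lasts at least $JB^*-\Delta\ge B^*$.

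Consider the period from the opening of a turn of $a$ to the opening of its next turn. Suppose that it contains $m$ guard holds of $a$, and hence $J+m$ onsets on the channel of $a$. It contains two locks, and the starts of the guard holds lie between them. By (12) and (13), its length is at least
$$2(JB^*-\Delta)+(m-3)\tau^f\ge(2J\phi+m-5)\tau^f\ge(J+m)\tau^f.$$
So a complete period of length $T$ contains at most $T/\tau^f$ onsets.

By (13), a subinterval of length $T$ of a single period, finite or not, contains at most $J+3+T/\tau^f$ onsets. Any interval splits into complete periods, at most two such subintervals, and possibly an initial part without onsets. The frequency bound therefore holds with $\eta_0=2J+6$. ∎

### C. Proof of Theorem 3

Put $\rho=1/\tau^d$ and $P=\max\{\tau^d\Lambda,\tau^f\}$. On a given channel, the *excess* of a set of times is its jammed measure minus $\rho$ times its measure. The duration bound in (3) says that every interval has excess at most $\kappa$.

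Call $[p,q)$ an *$L$-block* if its jammed part is $[p,p+L)$ and $q-p\ge\tau^dL$. Any subinterval of a block has excess at most $(1-\rho)L$. A final segment $[s,q)$ has excess at most zero, because $q-s\ge\tau^d(p+L-s)$ for $s\ge p$. Consequently,

> (∗) the intersection of an interval with a union of disjoint $L$-blocks has excess at most $(1-\rho)L$.

Indeed, only the last block that the interval meets can contribute a positive amount. In particular, bursts of length $\Lambda$ with onsets at least $P$ apart are admissible.

**The guard of an interval.** Let $0\le2h<L$. Whenever $|x_i-y|\le h$ at a time $t$ not already jammed, jam $[t,t+L)$. The node was moving just before $t$, so it keeps its unit speed throughout the burst. At time $t+L$ it is at distance at least $L-2h>0$ from the interval. It therefore never rests in the interval, and successive onsets are at least $2L-2h$ apart.

**(a)** We may assume $\underline w\ge0$. Start node 1 outside the target interval, and use this guard with $y=r$, $L=\Lambda$ and $h=\underline w/2$. Since $\tau^d>1$, we have $2h<L$. The onsets are at least $2\Lambda-\underline w=P$ apart, so the attack is admissible.

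**(b)** Take $L=\Lambda/4$ and $h=(2-\tau^d)L/2=\underline w/8$. Then $0\le2h<L$ and $2L-2h=\tau^dL$. Run the relay with this guard, and cut off any burst in progress when a turn closes. At most one channel is then jammed at any time.

The time between two successive guard onsets of one turn is an $L$-block. Let $\mathcal B$ be the union of these blocks over both nodes. Each turn has at most one guard burst outside $\mathcal B$.

Let $E(t)$ be the jammed time of node 1 minus that of node 2, both measured in $[0,t]\setminus\mathcal B$. Each lock is a single half-open attack interval. A lock of node 1 lasts until $E=L$, and a lock of node 2 lasts until $E=0$. This rule is well defined, because the blocks of earlier turns are known when a lock opens.

A turn of node 1 closes with $E\in[L,2L]$, and a turn of node 2 closes with $E\in[-L,0]$. Hence $E$ stays in $[-L,2L]$, and every lock lasts at least $L$. Successive onsets on either channel are therefore at least $L\ge\tau^f$ apart, which gives the frequency bound.

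For the duration bound, fix an interval $I$ and put $T=|I\setminus\mathcal B|$. Let $\lambda_a$ be the jammed time of node $a$ in $I\setminus\mathcal B$. Then $\lambda_1+\lambda_2\le T$ and $|\lambda_1-\lambda_2|\le3L$. So $\lambda_a\le T$ and $\lambda_a\le(T+3L)/2$. Since $1/2\le\rho<1$, a convex combination of these bounds gives
$$\lambda_a\le(2\rho-1)T+(1-\rho)(T+3L)=\rho T+3(1-\rho)L.$$
The blocks of the other node are unjammed for $a$. By (∗), the set $I\cap\mathcal B$ therefore adds an excess of at most $(1-\rho)L$. The total is at most $4(1-\rho)L=\kappa$.

**(c)** Let $Y\subset\mathbb R^n$ be the set of final states allowed by the objective. For the stated values of $\delta$, changing one coordinate of a point of $Y$ by at least $\Lambda$ gives a point outside $Y$.

Call a sampling instant $t$ *unsettled* if $x(t)\notin Y$ or $u(t^-)\ne0$. It suffices to produce infinitely many unsettled instants. Let $M\ge P$ be a multiple of $\Delta_m$. Start with $x(0)\notin Y$ and $t_0=0$.

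Suppose that $t_k$ is unsettled, and deliver all measurements at $t_k$. Consider the continuation in which all later measurements are lost and all commands from $t_k$ on are delivered. If it has an unsettled sampling instant in $[t_k+2M,t_k+3M]$, follow it up to that instant and call the instant $t_{k+1}$.

Otherwise, $u=0$ and $x\in Y$ throughout $[t_k+2M,t_k+3M)$ in this continuation. Indeed, a nonzero command there would be held for at least $\Delta\ge\Delta_m$ and would make the next sampling instant unsettled. Since $t_k$ is unsettled, some node $i$ has a last time $s\in[t_k,t_k+2M)$ at which its input changes from nonzero to zero. All its commands in $[s,t_k+3M)$ are zero.

Jam its actuation channel on $[s,s+\Lambda)$, and put $t_{k+1}=t_k+3M$. The controller sees no difference before $t_{k+1}$, so it sends the same commands. Node $i$ travels at least $\Lambda$ further, and the other nodes are unaffected. Hence $x(t_{k+1})\notin Y$, and $t_{k+1}$ is unsettled.

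The actuation bursts have length $\Lambda$ and onsets at least $M\ge P$ apart, so they are admissible. The measurement losses are realised by jamming $[t_k+\Delta_m,\ t_{k+1}-\Delta_m]$ on every measurement channel. Since $2M\le t_{k+1}-t_k\le3M$, this attack satisfies (3) with
$$\eta_i=1,\qquad \kappa_i=6M,\qquad \tau^f_i=2M,\qquad \frac1{\tau^d_i}=1-\frac{2\Delta_m}{3M}.$$
These constants do not depend on the controller, and $\phi_i=1-\Delta_m/(6M)<1$. ∎
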